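# Predicting Smooth Functions at the Critical Loss Exponent: Minimax Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax cumulative loss of realizable online regression over $s$-smooth functions on $[0,1]^d$ under the loss $|y-\hat y|^q$, for all $s$, $d$ and $q$. The difficult case is the critical exponent $q=d/s$. There, the loss over $n$ rounds is $\Theta(\log n)$ if $s$ is not an integer. For integer $s$, it is $\Theta((\log n)^{1-d/(2s)})$ if $d<2s$, $\Theta(\log\log n)$ if $d=2s$, and $\Theta(1)$ if $d>2s$. In particular, the optimal squared loss for Lipschitz functions on the unit square is $\Theta(\log\log n)$. This loss was known to be unbounded and at most $O(\log n)$. All the rates are attained by one deterministic algorithm, which knows neither $n$ nor $q$ and takes polylogarithmic time per round. The lower bounds hold against randomized algorithms.

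## I. Introduction

We consider realizable online regression, in which a learner receives arbitrary points $x_1,x_2,\dots\in[0,1]^d$ and predicts each value $f(x_t)$ before it is revealed. The learner knows only that $f$ has smoothness $s$, and it pays the sum of the $q$th powers of its errors. This is the real valued analogue of the mistake bound model, and it has been studied for more than three decades [1]–[6]. Metric entropy suggests a transition at $q_*=d/s$, with polynomially growing loss below this exponent and bounded loss above it. At $q_*$, every scale contributes equally to the entropy bound, which therefore grows like $\log n$. The true order of growth has remained open even for Lipschitz functions of two variables under the squared loss.

In this paper, we find this order for every smoothness and every dimension. It depends on whether $s$ is an integer. When it is not, an adversary can collect a constant loss from every scale. When it is, all scales share one budget, and the best use of that budget depends on how $d$ compares with $2s$.

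Our algorithm has two parts. The first grows a tree of cubes from the data and interpolates a few earlier samples by a polynomial. The second learns the error of this interpolation through a piecewise polynomial model on the same tree. Interpolation removes the scales coarser than the current cube, and scales much finer than that cube are negligible. Only $O(\log\log n)$ scales remain in each round.

The closest earlier work concerns $s=1$. For $d=q=1$, Kimber and Long [2] proved an upper bound of $O(\log n)$, and Long [3] showed that the correct order is $\sqrt{\log n}$. Geneson and Zhou [4] proved that the horizon-free loss for $d=1$ and $q=1+\varepsilon$ is $\Theta(\varepsilon^{-1/2})$. For general $d$, they obtained $\Theta(n^{1-q/d})$ when $q<d$ and a finite loss when $q>d$, leaving $q=d$ undecided. Attias et al. [6] characterized the minimax loss of an arbitrary class by an abstract online dimension. Doron-Arad, Mehalel and Mossel [5] bounded this dimension by an entropy integral and studied the case $q=d$, for which they have an $O(\log n)$ upper bound. They show that the loss is bounded for $d\ge3$, using projections in $H^1$ and the Sobolev inequality, and unbounded for $d=2$, using logarithmic bumps. (We refer to Theorem A.6 in the revised version of [5]. An earlier version states logarithmic growth in every dimension.) To our knowledge, no $o(\log n)$ bound was known in the plane, and the critical rates for $s>1$ had not been determined.

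Several ingredients of our proofs come from earlier work. Charging errors to a Hilbert norm goes back to [1], [2], and this is combined with Hölder's inequality in [3], [4]. Our treatment of $d>2s$ is a discrete, higher order form of the projection argument of [5], and our lower bound for $d=2s$ uses logarithmic bumps, as [5] does. Growing a tree of local regressors one sample at a time, with its depth limited to $O(\log t)$, is a technique of Vanli, Sayin and Kozat [7]. We also use the determinant argument for barycentric spanners [8], piecewise polynomial multiresolution [9], and a classical square function estimate of the kind found in [10]. Chaining gives the regret for smooth classes when the labels are arbitrary [11], [12], but that regret is polynomial in $n$ and does not resolve the rates studied here.

Our contributions are as follows. We *i)* prove that the critical loss is $\Theta(\log\log n)$ whenever $s$ is an integer and $d=2s$, which improves the known upper bound in the plane exponentially; *ii)* determine the critical loss for all other $s$ and $d$, together with the horizon-free loss as $q$ decreases to $q_*$; and *iii)* attain all these rates with one algorithm in polylogarithmic time per round.

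Section II describes the problem, and Section III states the results. Section IV constructs the algorithm and proves the theorems. Section V discusses special cases, and Section VI concludes.

## II. Problem Description

Fix an integer $d\ge1$ and a real $s>0$, and put $m=\lceil s\rceil$. The class $\mathcal F_s$ consists of the functions $f:[0,1]^d\to\mathbb R$ whose partial derivatives of orders $0,\dots,m-1$ are continuous and bounded by $1$ in absolute value, and which satisfy
$$|\partial^\beta f(x)-\partial^\beta f(x')|\le\|x-x'\|_\infty^{\,s-m+1}\qquad\text{whenever }|\beta|=m-1 .$$
Thus $\mathcal F_1$ is the class of bounded $1$-Lipschitz functions, and the functions in $\mathcal F_2$ have Lipschitz gradients.

In round $t$, the learner observes $x_t$, predicts $\hat y_t$, and then observes $y_t=f(x_t)$. Write $e_t=y_t-\hat y_t$. For $q>0$ and $n\in\mathbb N\cup\{\infty\}$, the minimax loss is
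$$V_n(q)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F_s}\ \sup_{x_1,x_2,\dots}\ \mathbb E\sum_{t=1}^n|e_t|^q ,$$
where the learner may be randomized. Our upper bounds hold for a deterministic learner on every sequence, so they also cover adaptive adversaries.

Logarithms are to base $2$, and $q_*=d/s$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$ and $s$. In statements about a fixed $q\ne q_*$, the constants may also depend on $q$. They never depend on $n$ or $\varepsilon$. Running time counts arithmetic operations and comparisons on real numbers.

For $z\ge2$, define
$$\Psi(z)=\begin{cases}z,& s\notin\mathbb N,\\ z^{1-d/(2s)},& s\in\mathbb N,\ d<2s,\\ \log z,& s\in\mathbb N,\ d=2s,\\ 1,& s\in\mathbb N,\ d>2s.\end{cases}$$
This function is nondecreasing, and $\Psi(rz)\le r\Psi(z)$ for every integer $r\ge1$.

## III. Realizable Regression via Interpolation Trees

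We first state the guarantee of the algorithm and then show that it cannot be improved.

**Theorem 1.** *Let $f\in\mathcal F_s$, and let $x_1,x_2,\dots\in[0,1]^d$ be arbitrary. For every $n\ge4$ and $q>0$, Algorithm 1 satisfies*
$$\sum_{t=1}^n|e_t|^q\lesssim\begin{cases}n^{1-q/q_*},&q<q_*,\\ \Psi(\log n),&q=q_*,\\ 1,&q>q_*.\end{cases}\tag{1}$$
*For every $0<\varepsilon\le1/2$, it also satisfies*
$$\sum_{t=1}^\infty|e_t|^{q_*+\varepsilon}\lesssim\Psi(1/\varepsilon).\tag{2}$$
*The algorithm is deterministic, depends only on $d$ and $s$, and takes time polylogarithmic in $t$ in round $t$.*

The main content of the theorem is the case of integer $s$ with $q$ at or near $q_*$. There the bound is smaller than the entropy bound by an unbounded factor, in every dimension. The same sequence of predictions satisfies all the bounds at once.

**Theorem 2.** *For every $n\ge4$ and $q>0$, the minimax loss $V_n(q)$ is at least a constant multiple of the right side of (1). Moreover, $V_\infty(q_*+\varepsilon)\gtrsim\Psi(1/\varepsilon)$ for $0<\varepsilon\le1/2$. These bounds hold even if $f$ is required to be infinitely differentiable.*

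Together, the theorems give
$$V_n(d/s)=\Theta\big(\Psi(\log n)\big),\qquad V_\infty(d/s+\varepsilon)=\Theta\big(\Psi(1/\varepsilon)\big).$$
For $s=d=1$, these are the results of [3] and [4]. For $s=1$ and $d\ge3$, they recover the bounded loss of [5].

## IV. The Algorithm and the Proofs of the Theorems

We first fix notation and outline the method. We then construct the algorithm while proving Theorem 1, and finally prove Theorem 2.

### A. Notation

The dyadic cubes of level $j\ge0$ are the $2^{jd}$ cubes of side $2^{-j}$ that partition $[0,1]^d$. They are half-open, except along the upper faces of $[0,1]^d$, and they form a tree under inclusion. Let $Q_j(x)$ be the cube of level $j$ that contains $x$.

Let $\mathcal P$ be the space of polynomials of total degree at most $m$, let $M=\dim\mathcal P$, and put
$$\theta=2^{-(m+1)}.$$
For $p\in\mathcal P$, let $\|p\|_Q$ be the maximum of $|p|$ on the closure of $Q$. Fix *anchors* $x_{-1},\dots,x_{-M}\in[0,1]^d$ such that a polynomial in $\mathcal P$ is determined by its values at these points. Equivalence of norms on $\mathcal P$ and rescaling give three facts.

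- **(P1)** There is a constant integer $\kappa\ge1$ such that, for every cube $A$ and every $p\in\mathcal P$, the oscillation of $p$ on each descendant $\kappa$ levels below $A$ is at most $\|p\|_A/2$.
- **(P2)** If $A$ is the ancestor $g$ levels above $Q$, then $\|p\|_A\lesssim2^{mg}\|p\|_Q$.
- **(P3)** There is a constant $\Gamma\ge2M$ such that, on $\mathcal P$, evaluation at any point of $[0,1]^d$ is a linear combination of the evaluations at the anchors, with coefficients of $\ell_1$ norm at most $\Gamma$.

Fix an orthonormal basis of $\mathcal P$ in $L^2([0,1]^d)$. Let $\phi_Q(x)\in\mathbb R^M$ be the vector of these basis functions, composed with the translation and dilation that takes $Q$ to the unit cube. A *coefficient family* $v$ assigns a vector $v_Q\in\mathbb R^M$ to every cube. Its $i$th layer, and the size of that layer, are
$$v^{(i)}(x)=\langle v_{Q_i(x)},\phi_{Q_i(x)}(x)\rangle,\qquad a_i(v)=\max_{Q\text{ of level }i}|v_Q|,$$
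where $|\cdot|$ is the Euclidean norm. Note that $\sup_x|v^{(i)}(x)|\lesssim a_i(v)$. The *energy norm* is the Hilbert norm given by
$$\|v\|_E^2=\sum_{i\ge0}2^{2si}\|v^{(i)}\|_{L^2}^2=\sum_{i\ge0}2^{(2s-d)i}\sum_{Q\text{ of level }i}|v_Q|^2 .$$
In particular,
$$\sum_{i\ge0}2^{(2s-d)i}a_i(v)^2\le\|v\|_E^2.\tag{3}$$

Let $\Pi_i$ be the $L^2$ projection onto the functions that agree with an element of $\mathcal P$ on each cube of level $i$, and let $\Pi_{-1}=0$. The target $f$ defines a coefficient family $u$ by $u^{(i)}=\Pi_if-\Pi_{i-1}f$.

### B. Outline of the Algorithm

Each cube stores some past samples. A new point descends the tree for as long as the value of a polynomial at that point can be recovered stably from the samples stored along its path. Samples stored at distant ancestors must receive small weights. The point is stored at the first cube where recovery fails. If $j_t$ is the last level at which it succeeds, then interpolation has error $O(2^{-sj_t})$. We show that only $O(2^{jd})$ rounds have $j_t=j$, even when the points are nearly degenerate for polynomial interpolation.

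This already gives a critical loss of $O(\log n)$. To improve it for integer $s$, we observe that the interpolation error is a known linear functional of $u$, up to a small remainder. The algorithm keeps an estimate $w_t$ of $u$, uses it to correct the interpolation, and updates it by a projection. Since $u$ has bounded energy, the squared lengths of all the updates have a bounded sum.

### C. Construction of the Algorithm and Proof of Theorem 1

We begin with the properties of $u$.

**Lemma 1.** *There is a constant $B=B(d,s)$ such that every $f\in\mathcal F_s$ satisfies*
$$\sup_x|f(x)-\Pi_if(x)|\le B2^{-si}\quad\text{and}\quad a_i(u)\le B2^{-si}\qquad(i\ge0).$$
*If $s$ is an integer, then also $\|u\|_E\lesssim1$.*

*Proof.* On each cube of level $i$, a Taylor polynomial approximates $f$ to within $O(2^{-si})$. The projection onto $\mathcal P$ on that cube fixes this polynomial, and it is bounded in the supremum norm by a constant that does not depend on the cube. This gives the first bound. The second follows by subtraction, using $|f|\le1$ when $i=0$.

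Now let $s$ be an integer, so that $m=s$. The weak derivatives of $f$ up to order $s$ are bounded. By the Sobolev extension theorem [13, Ch. VI], $f$ has an extension $F$ with $\|F\|_{H^s(\mathbb R^d)}\lesssim1$. The Bramble–Hilbert lemma [14, Ch. 4], applied on each cube, gives
$$\|g-\Pi_ig\|_{L^2([0,1]^d)}\lesssim2^{-(s+1)i}\|\nabla^{s+1}g\|_{L^2}\qquad(g\in H^{s+1}),$$
where $\nabla^kg$ is the vector of all partial derivatives of order $k$.

Apply this to the part of $F$ with frequencies $|\omega|\le2^i$. For the remaining part, use that $\mathrm{Id}-\Pi_i$ is a contraction in $L^2$. We obtain
$$2^{2si}\|f-\Pi_if\|_{L^2}^2\lesssim\int\Big(2^{2si}\,\mathbf 1_{\{|\omega|>2^i\}}+2^{-2i}|\omega|^{2s+2}\,\mathbf 1_{\{|\omega|\le2^i\}}\Big)|\hat F(\omega)|^2\,d\omega .$$
The sum of the expression in parentheses over $i\ge0$ is $O(|\omega|^{2s})$. Hence the left sides have a bounded sum. The lemma follows because $\|u^{(i+1)}\|_{L^2}\le\|f-\Pi_if\|_{L^2}$ and $\|u^{(0)}\|_{L^2}\le1$. ∎

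We now define the test that grows the tree. A sample $\tau$ is stored at no more than one cube. That cube contains $x_\tau$, and its level is denoted by $\ell_\tau$. For a cube $Q$ of level $j$, let $S(Q)$ be the set of samples currently stored at $Q$ or at its ancestors. A point $x\in Q$ *passes* $Q$ if there are weights $(\lambda_\tau)_{\tau\in S(Q)}$ such that
$$p(x)=\sum_\tau\lambda_\tau p(x_\tau)\quad\text{for all }p\in\mathcal P,\qquad\sum_\tau|\lambda_\tau|\,\theta^{\ell_\tau-j}\le\Gamma.\tag{4}$$
Minimizing the last sum is a linear program with $M$ equality constraints. If suitable weights exist, they can therefore be chosen with at most $M$ nonzero entries.

Let $\mathcal B$ be the set of finite energy families $w$ such that, for each cube $Q$ of level $i$, all entries of $w_Q$ lie in $[-B2^{-si},B2^{-si}]$.

> **Algorithm 1.** Store the anchors at the root, with the fictitious labels $y_\tau=0$. Set $w_1=0$. In round $t$:
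>
> 1. Put $J_t=\lceil(\log t)/d\rceil$. Test $x_t$ at $Q_0(x_t),\dots,Q_{J_t}(x_t)$ in this order, stopping at the first failure. Let $j_t$ be the level of the last cube passed. Let $\lambda$ be weights satisfying (4) at that cube, at most $M$ of them nonzero.
> 2. Put $I_t=j_t+\lceil2\log(j_t+2)\rceil$, and define
> $$\Lambda_t(g)=g(x_t)-\sum_\tau\lambda_\tau g(x_\tau),\qquad T_t(v)=\sum_{i=0}^{I_t}\Lambda_t(v^{(i)}),\qquad\rho_t=\Gamma\theta^{j_t}+(1+\Gamma)B2^{-sI_t}.$$
> 3. Predict $\hat y_t=\sum_\tau\lambda_\tau y_\tau+T_t(w_t)$.
> 4. Receive $y_t$. If a test failed, store $(x_t,y_t)$ at the cube where it failed.
> 5. If $s$ is not an integer, keep $w_{t+1}=0$. Otherwise, let $w_{t+1}$ be the projection of $w_t$, in the energy norm, onto
> $$W_t=\Big\{w\in\mathcal B:\ \Big|y_t-\sum_\tau\lambda_\tau y_\tau-T_t(w)\Big|\le\rho_t\Big\}.$$

By (P3), every point passes the root, so $j_t$ is defined. We verify in (9) below that $W_t$ is nonempty.

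A single cube may store many nearly degenerate points. The next lemma shows that few cubes of a given level can do so.

**Lemma 2.** *A cube of level $j$ stores $O(1+j)$ samples. Moreover, for every $j\ge0$,*
$$\#\{t:j_t=j\}\lesssim2^{jd}.\tag{5}$$

*Proof.* Fix the whole input sequence. For a cube $Q$ of level $j$, put
$$N_Q(p)=\max_{\tau\in S(Q)}\theta^{j-\ell_\tau}|p(x_\tau)| .$$
This quantity is nondecreasing in time. If $A$ is the ancestor $g$ levels above $Q$, then $N_Q\ge\theta^gN_A$. By the separating hyperplane theorem, $x$ passes $Q$ if and only if
$$|p(x)|\le\Gamma N_Q(p)\qquad\text{for all }p\in\mathcal P.\tag{6}$$

*Step 1: a distinguished descendant of each cube.* Consider the $2^{\kappa d}$ descendants that lie $\kappa$ levels below a cube $A$. For each of them, record the first round in which one of its points is tested at $A$ and passes, or $\infty$ if there is no such round. Let $A^*$ be a descendant for which this value is largest.

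Suppose that a point $x_t\in A^*$ is tested at $A$ and passes. Then each of these descendants contains a point that passed $A$ in round $t$ or earlier. By (P1), for any $p\in\mathcal P$, one of these points has $|p(x)|\ge\|p\|_A/2$. By (6) and monotonicity in time, in round $t$ we have
$$N_A(p)\ge\frac{\|p\|_A}{2\Gamma}\qquad\text{for all }p\in\mathcal P.\tag{7}$$
When $A$ is the root, (7) holds at all times by (P3).

*Step 2: the number of samples in one cube.* Let $Q$ have level $j\ge1$. Define $g(Q)$ as the least $g\in\{\kappa,2\kappa,\dots\}$ with $g\le j$ such that the ancestor $A$ lying $g$ levels above $Q$ satisfies $Q\subseteq A^*$. If there is no such $g$, put $g(Q)=j$.

A point stored at $Q$ has passed every proper ancestor of $Q$. When it is tested at $Q$, inequality (7) therefore holds for the ancestor $g(Q)$ levels above. Consequently $N_Q(p)\ge\zeta\|p\|_Q$, where $\zeta=\theta^{g(Q)}/(2\Gamma)$.

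Let $z_1,z_2,\dots$ be the points stored at $Q$, in order, and let $\xi_1,\dots,\xi_M$ be the anchors rescaled into the closure of $Q$. Write $\delta_x$ for evaluation at $x$, viewed as a functional on $\mathcal P$, and put
$$Z_i=\{\zeta\delta_{\xi_1},\dots,\zeta\delta_{\xi_M},\ \delta_{z_1},\dots,\delta_{z_i}\}.$$
Since $z_i$ fails (6), some $p_i\in\mathcal P$ satisfies
$$|p_i(z_i)|>\Gamma\max_{\nu\in Z_{i-1}}|\nu(p_i)|.\tag{8}$$

Let $D_i$ be the largest absolute determinant of $M$ elements of $Z_i$, written in the basis $\delta_{\xi_1},\dots,\delta_{\xi_M}$. Then $D_0=\zeta^M$. By (P3) and Hadamard's inequality, $D_i\le\Gamma^M$.

Expand $\delta_{z_i}$ in a basis that attains $D_{i-1}$. By (8), the coefficients have $\ell_1$ norm greater than $\Gamma\ge2M$, so one of them exceeds $2$ in absolute value. Replacing the corresponding basis element by $\delta_{z_i}$ shows that $D_i>2D_{i-1}$. Thus the number of samples stored at $Q$ is at most
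$$M\log(\Gamma/\zeta)\lesssim1+g(Q).$$
Since $g(Q)\le j$ and the root stores only the anchors, this proves the first claim.

*Step 3: averaging over a level.* Choose $Q$ uniformly among the cubes of level $j$. If $g(Q)>r\kappa$, then $r\kappa<j$, and $Q\not\subseteq A^*$ for each of its ancestors $A$ lying $\kappa,2\kappa,\dots,r\kappa$ levels above it. Reveal these ancestors from the coarsest to the finest. Given one of them, say $A$, the cube $\kappa$ levels below $A$ that contains $Q$ equals $A^*$ with probability $2^{-\kappa d}$. Hence
$$\Pr[g(Q)>r\kappa]\le(1-2^{-\kappa d})^r,$$
and the mean of $g(Q)$ is at most $\kappa2^{\kappa d}$. By Step 2, level $j$ stores $O(2^{jd})$ samples in total.

A round with $j_t=j$ either stores a sample at level $j+1$ or has $J_t=j$. The latter implies $t\le2^{jd}$. This proves (5). ∎

Next we show that interpolation suppresses the coarse layers.

**Lemma 3.** *For every family $v$, every round $t$ and every $i\ge0$,*
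$$|\Lambda_t(v^{(i)})|\lesssim\min\{1,\theta^{j_t-i}\}\,a_i(v).$$

*Proof.* By (4), $\sum_\tau|\lambda_\tau|\le\Gamma$, so $|\Lambda_t(g)|\le(1+\Gamma)\sup|g|$. This settles the case $i\ge j_t$.

For $i<j_t$, let $p$ be the polynomial that agrees with $v^{(i)}$ on $Q_i(x_t)$. By (4), $\Lambda_t(p)=0$. The function $v^{(i)}-p$ vanishes at $x_t$ and at every $x_\tau$ with $\ell_\tau\ge i$, since these points lie in $Q_i(x_t)$. If $\ell_\tau<i$, then $x_\tau\in Q_{\ell_\tau}(x_t)$, and (P2) gives
$$|(v^{(i)}-p)(x_\tau)|\lesssim2^{m(i-\ell_\tau)}a_i(v)\le\theta^{\ell_\tau-i}a_i(v).$$
Therefore
$$|\Lambda_t(v^{(i)})|=|\Lambda_t(v^{(i)}-p)|\lesssim a_i(v)\sum_\tau|\lambda_\tau|\theta^{\ell_\tau-i}\le\Gamma\,\theta^{j_t-i}a_i(v).\qquad∎$$

**The error in one round.** The anchors have label $0$, and all other labels are values of $f$. Since $\sum_{i\le I_t}u^{(i)}=\Pi_{I_t}f$,
$$y_t-\sum_\tau\lambda_\tau y_\tau-T_t(u)=\sum_{\tau<0}\lambda_\tau f(x_\tau)+\Lambda_t(f-\Pi_{I_t}f).$$
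The anchors have $\ell_\tau=0$, so (4) bounds the first term on the right by $\Gamma\theta^{j_t}$ in absolute value. Lemma 1 bounds the second by $(1+\Gamma)B2^{-sI_t}$. Thus
$$\Big|y_t-\sum_\tau\lambda_\tau y_\tau-T_t(u)\Big|\le\rho_t.\tag{9}$$
For integer $s$, this shows that $u$ belongs to the closed convex set $W_t$, so the projection in Algorithm 1 is well defined.

For every $s$, we have $a_i(u-w_t)\lesssim2^{-si}$. Using (9), Lemma 3 and $\theta\le2^{-s-1}$, we get
$$|e_t|\le\rho_t+|T_t(u-w_t)|\lesssim\rho_t+\sum_{i\ge0}\min\{1,\theta^{j_t-i}\}2^{-si}\lesssim2^{-sj_t}.\tag{10}$$
Since $j_t\le J_n$ for $t\le n$, inequalities (5) and (10) give
$$\sum_{t\le n}|e_t|^q\lesssim\sum_{j\le J_n}2^{(d-sq)j}.$$
This proves (1) for $q\ne q_*$.

**The critical exponent.** We claim that, for every real $J\ge2$,
$$\sum_{t:\,j_t\le J}|e_t|^{q_*}\lesssim\Psi(J).\tag{11}$$
If $s$ is not an integer, this follows from (5) and (10), because each level contributes $O(1)$.

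Let $s$ be an integer. Put $v_t=w_{t+1}-w_t$ and $\eta_t=\|v_t\|_E$. Since $w_{t+1}$ is the projection of $w_t$ onto a closed convex set that contains $u$,
$$\eta_t^2\le\|u-w_t\|_E^2-\|u-w_{t+1}\|_E^2 .$$
Summing over $t$ and applying Lemma 1 gives
$$\sum_{t\ge1}\eta_t^2\le\|u\|_E^2\lesssim1.\tag{12}$$

Since $w_{t+1}\in W_t$, we have $|e_t|\le\rho_t+|T_t(v_t)|$. By (5) and the choice of $I_t$,
$$\sum_{t\ge1}\rho_t^{q_*}\lesssim\sum_{j\ge0}2^{jd}\Big(2^{-jd-jd/s}+2^{-jd}(j+2)^{-2d}\Big)\lesssim1 .$$
It remains to sum $|T_t(v_t)|^{q_*}$. Lemma 3, the Cauchy–Schwarz inequality and (3) give
$$|T_t(v_t)|^2\lesssim\eta_t^2\sum_{i=0}^{I_t}\min\{1,\theta^{2(j_t-i)}\}\,2^{(d-2s)i}.\tag{13}$$
As $i$ decreases from $j_t$, the terms of this sum decay geometrically with ratio $\theta^22^{2s-d}=2^{-d-2}$. We distinguish three cases.

*Case $d<2s$.* The terms in (13) also decay geometrically as $i$ increases from $j_t$. Hence $|T_t(v_t)|\lesssim\eta_t2^{-(s-d/2)j_t}$. Here $q_*<2$ and $(s-d/2)q_*=d(1-q_*/2)$. By Hölder's inequality, (12) and (5),
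$$\sum_{t:\,j_t\le J}|T_t(v_t)|^{q_*}\lesssim\Big(\sum_t\eta_t^2\Big)^{q_*/2}\Big(\sum_{t:\,j_t\le J}2^{-dj_t}\Big)^{1-q_*/2}\lesssim J^{1-d/(2s)} .$$

*Case $d=2s$.* The sum in (13) is $O(1+I_t-j_t)=O(\log(j_t+2))$. Since $q_*=2$, inequality (12) gives
$$\sum_{t:\,j_t\le J}|T_t(v_t)|^2\lesssim\log(J+2)\sum_t\eta_t^2\lesssim\log J .$$

*Case $d>2s$.* Both $w_t$ and $w_{t+1}$ lie in $\mathcal B$, so $a_i(v_t)\lesssim2^{-si}$. By (3), also $a_i(v_t)\le\eta_t2^{(d/2-s)i}$. Lemma 3 gives
$$|T_t(v_t)|\lesssim\sum_{i\ge0}\min\big\{2^{-si},\ \eta_t2^{(d/2-s)i}\big\}\lesssim\eta_t^{2s/d},$$
because the terms decay geometrically on both sides of the point where $2^{-di/2}=\eta_t$. Thus $|T_t(v_t)|^{q_*}\lesssim\eta_t^2$, and the sum is bounded by (12).

This proves (11). Taking $J=\lceil\log n\rceil\ge J_n$ proves the remaining case of (1).

To prove (2), group the rounds according to the integer $r\ge0$ for which $r/\varepsilon\le j_t<(r+1)/\varepsilon$. In group $r$, inequality (10) gives $|e_t|^\varepsilon\lesssim2^{-sr}$. By (11),
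$$\sum_t|e_t|^{q_*+\varepsilon}\lesssim\sum_{r\ge0}2^{-sr}\,\Psi\Big(\frac{r+1}{\varepsilon}\Big)\le\Psi(1/\varepsilon)\sum_{r\ge0}(r+1)2^{-sr}\lesssim\Psi(1/\varepsilon).$$

**Computational complexity.** A cube is allocated only when it is first accessed. Round $t\ge2$ performs $O(\log t)$ tests. By Lemma 2, each test is a linear program with $O(\log^2t)$ variables and $M$ equality constraints. Even enumerating all its bases takes polylogarithmic time.

The functional $T_t$ involves only the paths of at most $M+1$ points. It therefore has the form $T_t(w)=\sum_kc_kw_k$ over $O(\log t)$ scalar coordinates, and the projection changes no other coordinate. Let $\omega_k$ be the weight of coordinate $k$ in the squared energy norm. By the Karush–Kuhn–Tucker conditions, the new value of this coordinate is $w_{t,k}+\mu c_k/\omega_k$, clipped to its allowed interval, for one scalar $\mu$. The resulting value of $T_t$ is a monotone piecewise linear function of $\mu$ with $O(\log t)$ breakpoints. Sorting the breakpoints finds $\mu$ exactly. This completes the proof of Theorem 1. ∎

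**Remark 1.** The tree and the interpolation weights depend on $s$ only through $m$. With $w_t\equiv0$, the proof of (10) applies to every smoothness $s'\le m$. Interpolation alone therefore adapts to an unknown $s'\le m$ and attains (1), except possibly when $s'$ is an integer and $q=d/s'$.

**Remark 2.** The constants and the degree of the polylogarithmic running time depend on $d$ and $s$. We have not optimized this dependence.

### D. Proof of Theorem 2

All our instances have the same form. Fix an infinitely differentiable function $\psi$ with compact support in $(-1/2,1/2)^d$ and $\psi(0)>0$. For a cube $Q$ of level $j$ with center $c_Q$, put
$$\psi_Q(x)=2^{-sj}\psi\big(2^j(x-c_Q)\big).$$
Draw independent uniform signs $\sigma_Q$. Process a finite list of levels in increasing order. At each level, declare some cubes *active*, using only the signs from earlier levels, and present their centers to the learner in a fixed order. Any remaining rounds repeat the last point. The target is
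$$f=\sum_{Q\text{ active}}\sigma_Q\psi_Q .$$

The center $c_Q$ lies in the interior of no other cube of the same or a finer level. Hence $f(c_Q)$ is the sum of $\sigma_Q2^{-sj}\psi(0)$ and a quantity determined by signs from earlier levels. In particular, everything the learner has seen when it predicts at $c_Q$ is determined by the signs of cubes presented earlier. For one of the two equally likely values of $\sigma_Q$, the error is at least $2^{-sj}\psi(0)$.

Let $\mu_j$ be the expected total volume of the active cubes of level $j$. Then every learner satisfies
$$\mathbb E\sum_t|e_t|^q\ge\frac12\,\psi(0)^q\sum_j\mu_j\,2^{(d-sq)j}.\tag{14}$$
Some fixed choice of the signs gives at least this expected loss. It remains to choose the parameters so that $f\in\mathcal F_s$ for every choice of signs. Below, $\varphi$ is a fixed infinitely differentiable function with compact support in $(-1/2,1/2)^d$ and $\varphi(0)=1$, and $c>0$ is a sufficiently small constant.

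**One level.** Take $\psi=c\varphi$, and activate all cubes of one level $j$. Call the resulting function $g_j$. Its derivatives of order $k\le m$ are $O(c2^{-(s-k)j})$. With $\alpha=s-m+1\in(0,1]$, it follows that
$$|\partial^\beta g_j(x)-\partial^\beta g_j(x')|\lesssim c\min\big\{2^{-\alpha j},\ 2^{(1-\alpha)j}\|x-x'\|_\infty\big\}\qquad(|\beta|=m-1).\tag{15}$$
The minimum is at most $\|x-x'\|_\infty^\alpha$, so $g_j\in\mathcal F_s$. Taking $j=\lfloor(\log n)/d\rfloor$ in (14) gives $V_n(q)\gtrsim n^{1-q/q_*}$ for $q<q_*$.

Taking $j=0$ gives a constant lower bound, uniformly for $q\in[q_*,q_*+1/2]$ and also for each fixed $q>q_*$. This settles all the claims in which the stated rate is bounded, including those with bounded $n$ or bounded $1/\varepsilon$.

For the other claims, we construct for every integer $J\ge2^d$ an instance that uses only levels smaller than $J$ and satisfies
$$\psi(0)\gtrsim J^{-1/2},\qquad\psi(0)^{q_*}\sum_j\mu_j\gtrsim\Psi(J).\tag{16}$$
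Such an instance presents at most $2^{Jd}$ centers. With $J=\lfloor(\log n)/d\rfloor$, inequalities (14) and (16) give $V_n(q_*)\gtrsim\Psi(\log n)$. With $J=\lfloor1/\varepsilon\rfloor$, we have $\psi(0)^\varepsilon2^{-s\varepsilon j}\gtrsim1$ for all $j<J$, so they give $V_\infty(q_*+\varepsilon)\gtrsim\Psi(1/\varepsilon)$. It therefore suffices to prove (16).

**Noninteger smoothness.** Take $\psi=c\varphi$, and activate all cubes of levels $0,\dots,J-1$. The bounds on the derivatives of orders at most $m-1$ are summable over the levels. Since $0<\alpha<1$, the right sides of (15) sum to $O(c\|x-x'\|_\infty^\alpha)$. Hence $f\in\mathcal F_s$, and (16) holds with $\Psi(J)=J$.

**Integer smoothness.** Put $\gamma=1/(3d)$. Suppose that the integers $K,R\ge1$ and the function $\psi$ satisfy
$$\sup|\nabla^s\psi|\le\gamma,\qquad\operatorname{Lip}(\nabla^s\psi)\le\gamma2^{K-1},\qquad R\int|\nabla^s\psi|^2\le\frac{\gamma^2}2,\tag{17}$$
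where the Lipschitz constant is taken with respect to $\|\cdot\|_\infty$. Use the levels $rK$ for $r=0,\dots,R-1$. Let $f_r$ be the sum of the signed bumps placed before level $rK$. Declare a cube $Q$ of level $rK$ active if
$$\sup_Q|\nabla^sf_r|\le2\gamma .$$

We first check that $f=f_R$ belongs to $\mathcal F_s$. On an active cube, the new bump changes $\nabla^sf_r$ by at most $\gamma$, and on an inactive cube nothing changes. By induction, $|\nabla^sf|\le3\gamma=1/d$ everywhere. The derivatives of order $s-1$ are therefore $1$-Lipschitz. Since $f$ vanishes near the boundary of $[0,1]^d$, integration along a coordinate bounds all derivatives of order less than $s$ by $1$.

We next show that $\mu_{rK}\ge1/2$. Each level uses fresh signs of mean zero, and its bumps have disjoint supports. All cross terms thus vanish in expectation, and
$$\mathbb E\int|\nabla^sf_r|^2\le r\int|\nabla^s\psi|^2\le\frac{\gamma^2}2.\tag{18}$$
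The Lipschitz constant of $\nabla^sf_r$ is at most
$$\gamma2^{K-1}\sum_{r'<r}2^{r'K}\le\gamma2^{rK}.$$
So $|\nabla^sf_r|$ varies by at most $\gamma$ on a cube of level $rK$, and it exceeds $\gamma$ throughout every inactive cube. By (18), the inactive cubes have expected total volume at most $1/2$. We conclude that (17) implies
$$\psi(0)^{q_*}\sum_j\mu_j\ge\tfrac12R\,\psi(0)^{q_*}.\tag{19}$$

*Case $d<2s$.* Take $K=1$, $R=J$ and $\psi=cJ^{-1/2}\varphi$. Then (17) holds, and the right side of (19) is of order $J^{1-q_*/2}=\Psi(J)$.

*Case $d=2s$.* Take
$$K=\Big\lfloor\frac{\log J}d\Big\rfloor,\qquad R=\Big\lfloor\frac{2^{dK}}K\Big\rfloor,\qquad\psi(x)=c\,2^{-sK}\sum_{i=1}^K\varphi(2^ix).$$
All levels used are smaller than $RK\le J$. The $i$th summand vanishes unless $\|x\|_\infty<2^{-i-1}$. Summing a geometric series gives
$$|\nabla^s\psi(x)|\lesssim c\,2^{-sK}\min\{2^K,\|x\|_\infty^{-1}\}^s,\qquad\operatorname{Lip}(\nabla^s\psi)\lesssim c\,2^K .$$
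Because $2s=d$,
$$\int|\nabla^s\psi|^2\lesssim c^22^{-dK}\int_{\|x\|_\infty\le1/2}\min\{2^K,\|x\|_\infty^{-1}\}^d\,dx\lesssim c^2K2^{-dK}.$$
Thus (17) holds for small $c$. Finally, $\psi(0)=cK2^{-dK/2}\ge cJ^{-1/2}$ and $q_*=2$, so
$$R\,\psi(0)^2\ge\frac{2^{dK}}{2K}\,c^2K^22^{-dK}=\frac{c^2K}2\gtrsim\log J .$$
This proves (16) and completes the proof of Theorem 2. ∎

## V. Examples

Table I lists the critical rates for Lipschitz functions, for functions with Lipschitz gradients, and for noninteger smoothness. Entries with a citation were known.

**Table I.** The order of $V_n(d/s)$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $s=1$ | $(\log n)^{1/2}$ [3] | $\log\log n$ | $1$ [5] | $1$ [5] | $1$ [5] |
| $s=2$ | $(\log n)^{3/4}$ | $(\log n)^{1/2}$ | $(\log n)^{1/4}$ | $\log\log n$ | $1$ |
| $s\notin\mathbb N$ | $\log n$ | $\log n$ | $\log n$ | $\log n$ | $\log n$ |

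### A. Squared and Absolute Losses

The squared loss is critical at $s=d/2$. Its minimax value there is $\Theta(\log\log n)$ in every even dimension and $\Theta(\log n)$ in every odd dimension. The absolute loss is critical at $s=d$, where its minimax value is $\Theta(\sqrt{\log n})$ in every dimension.

### B. Coordinatewise Lipschitz Functions

Geneson and Zhou [4] consider the class $\mathcal F_{\infty,d}$ of functions that are $1$-Lipschitz in each coordinate, and they do not charge the first round. Subtracting the first label and dividing by $d$ maps such a function into $\mathcal F_1$. Conversely, $\mathcal F_1\subseteq\mathcal F_{\infty,d}$, and our hard instances can spend the free round at the origin, where they vanish. In their notation, we obtain
$$\operatorname{opt}_2(\mathcal F_{\infty,2},n)=\Theta(\log\log n),\qquad\operatorname{opt}_{2+\varepsilon}(\mathcal F_{\infty,2})=\Theta(\log(1/\varepsilon)).$$

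### C. The Nearest Neighbor Rule

Let $f(x)$ be the first coordinate of $x$, and present the centers of the dyadic cubes level by level. For a center of level $j\ge1$, every nearest earlier point in $\|\cdot\|_\infty$ is a vertex of its cube. The nearest neighbor rule therefore errs by $2^{-j-1}$, and for $q=d$ it pays $2^{-d}$ per level. Its loss is $\Omega(\log n)$ even on this affine function, so it is suboptimal at the critical exponent in every dimension.

## VI. Concluding Remarks

We have determined the minimax loss of realizable online regression on the cube, up to constants, for every Hölder smoothness and every power loss. At the critical exponent there are four regimes: $\log n$, a fractional power of $\log n$, $\log\log n$, and a constant. One tree based algorithm attains all of them in polylogarithmic time per round. Our analysis assumes exact labels and fixed $d$ and $s$. It leaves open the optimal dependence of the constants on the dimension, and the extension to labels that are only approximately realizable.
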